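# A Converse Theorem for Hybrid Zero Dynamics: Virtual Constraints for Regular Stabilizable Gaits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Layered controllers for legged robots rely on one implication: if the dynamics on a hybrid invariant zero dynamics manifold are stable, then the full-order gait can be stabilized. This paper proves the converse, locally and in any degree of underactuation. Consider a gait that satisfies a nondegeneracy condition along the step and a rank condition at impact. If any controller stabilizes it exponentially, then so does a time-invariant virtual constraint on configuration and unactuated momentum, with arbitrarily small loss in convergence rate. If the swing phase is controllable on every subinterval of some time interval, such a constraint can also reproduce any locally invertible step-to-step reduced-order model of matching dimension exactly, subject to a sharp orientation condition. We then give conditions under which constraints on configuration alone suffice. For a symmetric 3D point-foot biped, and a gait with nonvanishing angular momentum and no self-intersection, two explicit pointwise tests guarantee hybrid invariant holonomic constraints with any prescribed convergence rate. For almost all mass distributions, these tests hold almost everywhere that the legs are nonsingular.

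## I. Introduction

The method of hybrid zero dynamics (HZD) stabilizes a walking robot by confining it to a low-dimensional manifold that is invariant through impacts [2], [3]. Esteban, Cohen, Ghansah and Ames [1] used this method to explain controllers built on reduced-order models (ROMs). They encode a ROM in a map from unactuated to actuated states. They then obtain input-to-state stability of the full-order model (FOM), provided that the resulting manifold is hybrid invariant and its return map is close to the ROM. This leaves open whether a manifold with these properties exists. More basically, it leaves open whether the layered architecture can stabilize every gait that an unrestricted controller can.

Partial answers are known. With one degree of underactuation, the stability of the zero dynamics does not depend on which holonomic constraint realizes the gait [4]. With more, the choice matters [5]. Stabilizing constraints can then be sought through bilinear matrix inequalities [6], without a guarantee that any exist. Hybrid invariance in this setting is usually obtained by updating parameters at each impact [3]. For orbits without impacts, stability has been obtained by adding dynamics to the constraint [7].

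Constraints that depend on momentum were developed in [8]. Da and Grizzle [9] construct invariant manifolds from families of trajectories, assuming that the family contracts and can be represented by a function of time and the reduced state. The closest existence theorem is that of Compton et al. [10], who construct a stabilizing zero dynamics policy near an equilibrium of a smooth single-input system with controllable linearization. Exact embedding of a ROM has been achieved for particular mechanisms [11], but for bipeds pendulum models are generally treated as approximations [1], [12].

In this paper, we prove four existence results for gaits with impacts.

1. A regular gait (Definition 1) is exponentially stabilizable if and only if it has a hybrid invariant virtual constraint with exponentially stable zero dynamics. The infimum of achievable rates is the same for virtual constraints as for arbitrary controllers (Theorem 1).
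2. Under rank conditions on a short part of the step, a hybrid invariant holonomic constraint can be deformed so that all multipliers reachable from the swing phase become arbitrarily small (Theorem 2).
3. For a regular gait whose swing phase is controllable on every subinterval of some interval, the discrepancy treated as a disturbance in [1] can be made identically zero. This holds for every locally invertible ROM of matching dimension, subject to an orientation condition (Theorem 3).
4. For symmetric 3D point-foot bipeds, a simple gait (Definition 1) that passes one mid-step test and one impact test has hybrid invariant holonomic constraints with any prescribed rate (Theorem 4). The controller needs no clock, parameter update or foot placement.

All results are local near a given gait. They assume an exact model and unbounded inputs, and they provide no estimate of the gains or the region of attraction.

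## II. Preliminaries

**Notation:** Smooth means $C^\infty$. The distance from $x$ to a set $\mathcal O$ is $\|x\|_{\mathcal O}$. The symbol $\mathcal I$ denotes a nonempty open time interval, and $\mathcal I_1<\mathcal I_2$ means that $\mathcal I_1$ precedes $\mathcal I_2$. We fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals $1$ near $0$ and is supported in $(-1,1)$.

### A. Full-Order Models and Gaits

The FOM has configuration $q$ in an open subset of $\mathbb R^n$, state $x=(q,\dot q)$, input $u\in\mathbb R^m$, and dynamics

$$
D(q)\ddot q+H(q,\dot q)=Bu\quad(x\notin\mathcal S),\qquad x^+=\Delta(x)\quad(x\in\mathcal S).\tag{1}
$$

All data are smooth and $\mathcal S$ is a hypersurface. The matrix $D$ is positive definite, and $H$ is the sum of a quadratic form in $\dot q$ and a potential term $\nabla V(q)$. The constant matrix $B$ has rank $m$, with $1\le m<n$. Put

$$r=n-m,\qquad d=2r-1.$$

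Let $N\in\mathbb R^{r\times n}$ have full rank and satisfy $NB=0$. The unactuated momentum is $\sigma=ND(q)\dot q$.

A *gait* is a solution $x^*:[0,T]\to\mathbb R^{2n}$ of the continuous dynamics, under a smooth input, with two properties. It meets $\overline{\mathcal S}$ only at time $T$, transversally, at a point $x^-\in\mathcal S$. It also satisfies $\Delta(x^-)=x^*(0)$. We write $\mathcal O$ for its image and extend $x^*$ slightly beyond $[0,T]$ as a solution of the continuous dynamics.

A controller *achieves the rate* $\lambda\in(0,1)$ if there is $c_0$ such that, from every $x_0\in\mathcal S$ near $x^-$, the solution takes infinitely many steps and

$$
\|x(t)\|_{\mathcal O}\le c_0\lambda^k\|x_0-x^-\|\quad\text{throughout step }k.\tag{2}
$$

Here a controller is any rule that selects inputs. It may be discontinuous, time-varying or dynamic. The gait is *exponentially stabilizable* if some rate is achieved.

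### B. Virtual Constraints

Let $\xi=(q,\sigma)$. The fibers of $x\mapsto\xi$ are the velocity directions $\ker ND=\operatorname{range}D^{-1}B$ along which the input acts. Hence $\dot\xi$ is a function of the state alone. Along the gait, define the $m$-dimensional space

$$
\mathcal G(t)=\Big\{\Big(k,\ \tfrac{\partial\dot\sigma}{\partial\dot q}(x^*(t))\,k\Big):\ k\in\ker ND(q^*(t))\Big\}.
$$

It consists of the first-order changes in $\dot\xi$ produced by moving along a fiber.

A *virtual constraint* is a smooth $\mathbb R^m$-valued function $h(\xi)$, defined near $\xi^*([0,T])$ and vanishing there, that has relative degree two along the gait. The last condition means that the derivative of $h$ is injective on each $\mathcal G(t)$. The constraint is *holonomic* if it depends only on $q$.

The zero dynamics manifold is $\mathcal M=\{h=\dot h=0\}$, taken near $\mathcal O$. The constraint is *hybrid invariant* if $\Delta$ maps a neighborhood of $x^-$ in $\mathcal M\cap\mathcal S$ into $\mathcal M$. In that case the HZD have a Poincaré map $\Omega$ on the $d$-dimensional manifold $\mathcal M\cap\mathcal S$. We enforce a constraint with the smooth time-invariant feedback defined by

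$$
\ddot h+\tfrac2\varepsilon\dot h+\tfrac1{\varepsilon^2}h=0.\tag{3}
$$

**Definition 1.** A gait is *regular* if:

- **(R1)** $\xi^*$ is injective on $[0,T]$, and $\dot\xi^*(t)\notin\mathcal G(t)$ for all $t\in[0,T]$.
- **(R2)** The range of the derivative of $\xi\circ\Delta$ at $x^-$, together with $\mathcal G(0)$ and $\dot\xi^*(0)$, spans $\mathbb R^{n+r}$.

A gait is *simple* if $q^*$ is injective and $\sigma^*$ is nowhere zero on $[0,T]$.

Every simple gait satisfies (R1). Condition (R2) holds, for example, if $\Delta$ is an immersion whose image is transversal to the gait.

### C. Actuation Decompositions Along a Gait

Our actuation decomposition is of the general kind allowed in [1, Sec. II-B], but its coordinates are adapted to the gait. It combines transverse coordinates [13] with Goh's device for removing the derivative of an input [14].

**Lemma 1.** *Assume (R1). Near $\xi^*([0,T])$ there are coordinates $(s,w,y)\in\mathbb R\times\mathbb R^d\times\mathbb R^m$ in which $\xi^*(t)=(t,0,0)$ and $\mathcal G(t)$ is spanned by the $y$-directions. With $e=(y,\dot y)$, the functions $(s,w,e)$ are coordinates near $\mathcal O$. The acceleration $v=\ddot y$ is an invertible affine function of $u$, and*

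$$
\dot s=1+O(|w|+|e|),\qquad \dot w=E(s)y+O(|w|^2+|e|^2).\tag{4}
$$

*The matrix $E$ and the remainders are smooth, and they do not depend on the input.*

*Proof.* Choose a smooth frame $(\dot\xi^*,W,Y)$ of $\mathbb R^{n+r}$ along the arc, with $Y(t)$ a basis of $\mathcal G(t)$. The arc is embedded, so

$$
\xi=\xi^*(s)+W(s)w_0+Y(s)y\tag{5}
$$

defines coordinates near it.

By the definition of $\mathcal G$, moving along a fiber at a point of the gait changes $\dot y$ isomorphically and leaves $(\dot s,\dot w_0)$ unchanged to first order. Thus $\dot y$ completes the coordinates and $\ddot y$ is a regular input. Since $\dot w_0$ vanishes on the gait,

$$\dot w_0=A(s)w_0+E_0(s)y+O(|w_0|^2+|e|^2).$$

Let $X$ be a fundamental matrix of $A$. Setting $w=X(s)^{-1}w_0$ and $E=X^{-1}E_0$ gives (4). ∎

By transversality, $(w,e)$ are coordinates on $\mathcal S$ near $x^-$. In these coordinates the impact satisfies

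$$
w^+=J_0w+J_1e+O(|w|^2+|e|^2),\tag{6}
$$

and (R2) says that $[J_0\ J_1]$ has rank $d$. Define

$$\mathcal R=\operatorname{span}\{\operatorname{range}E(t):0<t<T\}.$$

For a gain $L(t)\in\mathbb R^{m\times d}$, let $\Phi_L$ be the transition matrix of $\dot w=E(t)L(t)w$ over $[0,T]$. It has positive determinant. It also belongs to the group

$$\mathsf G=\{U\in GL(d):\operatorname{range}(U-I)\subset\mathcal R\},$$

whose elements preserve $\mathcal R$.

The next lemma describes all virtual constraints. Its last assertion is the restricted Poincaré map argument of [3].

**Lemma 2.** *Assume (R1). Let $\psi(s,w)$ be smooth, with $\psi(s,0)=0$ on $[0,T]$, and put $L(t)=\partial_w\psi(t,0)$.*

*(a) The function $h=y-\psi(s,w)$ is a virtual constraint, and every zero dynamics manifold arises in this way. The manifold is a graph $e=\Psi(s,w)$, with*

$$
K:=\partial_w\Psi(T,0)=\begin{bmatrix}L\\ \dot L+LEL\end{bmatrix}_{t=T}.\tag{7}
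$$

*(b) If $h$ is hybrid invariant, then $\Omega'(0)=\Phi_L(J_0+J_1K)$ in the coordinate $w$.*

*(c) If, in addition, $\Omega'(0)$ has spectral radius less than $\lambda<1$, then (3) achieves the rate $\lambda$ for all small $\varepsilon>0$.*

*Proof.* Relative degree two means that $\partial h/\partial y$ is invertible along the gait. The implicit function theorem therefore gives the first sentence of (a). Up to quadratic terms,

$$h=y-Lw,\qquad \dot h=\dot y-\dot Lw-LEy,$$

which gives the graph and (7).

On $\mathcal M$, equations (4) and (6) linearize to $\dot w=ELw$ and $w^+=(J_0+J_1K)w$. A change in the impact time affects $w$ only to second order. This proves (b).

For (c), use the coordinates $(w,\zeta)$ on $\mathcal S$, where $\zeta=(h,\dot h)$, and write (3) as $\dot\zeta=A_\varepsilon\zeta$. By hybrid invariance, the impact linearizes to $\zeta^+=\Lambda\zeta$, with $\Lambda$ independent of $\varepsilon$. The Jacobian of the full Poincaré map is thus block triangular, with diagonal blocks $\Omega'(0)$ and $\exp(TA_\varepsilon)\Lambda$. The second block tends to zero with $\varepsilon$. For fixed small $\varepsilon$, smooth dependence on initial conditions then gives (2). ∎

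## III. From Stabilizability to Hybrid Zero Dynamics

### A. Momentum-Dependent Constraints

Equations (4) and (6) attach a linear step-to-step model to the gait:

$$
w_{k+1}=J_0w_k+J_1e_k+b_k,\qquad e_k\in\mathbb R^{2m},\quad b_k\in\mathcal R.\tag{8}
$$

Its inputs are the actuated state at touchdown and the accumulated effect of the swing phase. Let $\lambda_*$ be the largest modulus of an uncontrollable eigenvalue of (8), with $\lambda_*=0$ if there is none. These eigenvalues are the $\mu\in\mathbb C$ for which some row $\varphi\ne0$ satisfies

$$
\varphi J_0=\mu\varphi,\qquad\varphi J_1=0,\qquad\varphi\mathcal R=0.\tag{9}
$$

**Theorem 1.** *Consider a regular gait.*

*(a) No controller achieves a rate $\lambda<\lambda_*$.*

*(b) For every $\lambda$ with $\lambda_*<\lambda<1$, there is a hybrid invariant virtual constraint for which $\Omega'(0)$ has spectral radius less than $\lambda$. For small $\varepsilon$, its controller (3) achieves the rate $\lambda$.*

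*Consequently, the following are equivalent: the gait is exponentially stabilizable; $\lambda_*<1$; the gait has a hybrid invariant virtual constraint with exponentially stable HZD.*

The proof requires a supply of transition matrices. For $\mathcal I\subset(0,T)$, let $\mathcal A(\mathcal I)$ be the closure, among all $d\times d$ matrices, of $\{\Phi_L:L\in C_c^\infty(\mathcal I)\}$. If $\mathcal I_1<\mathcal I_2$ lie in $\mathcal I$, then $\mathcal A(\mathcal I_2)\mathcal A(\mathcal I_1)\subset\mathcal A(\mathcal I)$.

**Lemma 3.** *Let $t\in\mathcal I$, let $b\in\operatorname{range}E(t)$, and let $c$ be a row with $1+cb\ge0$. Then $I+bc\in\mathcal A(\mathcal I)$. Moreover, $\mathcal A((0,T))$ contains every projection with kernel $\mathcal R$.*

*Proof.* Write $b=E(t)k$ and take $L=a\,\delta_j(\cdot)\,kc$. Here $\delta_j\ge0$ are smooth pulses of unit integral whose supports shrink to $t$, from either side. Then $\Phi_L\to\exp(abc)$. If $1+cb>0$, this limit equals $I+bc$ for $a=\log(1+cb)/(cb)$, read as $1$ when $cb=0$. The case $1+cb=0$ follows by closure.

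Choose a basis $b_1,\dots,b_p$ of $\mathcal R$ with $b_j\in\operatorname{range}E(t_j)$. Independence is an open condition, so we may assume $t_1<\dots<t_p$. Any projection with kernel $\mathcal R$ has the form

$$
\Pi=I-\sum_jb_jc_j=(I-b_pc_p)\cdots(I-b_1c_1),\qquad c_ib_j=\delta_{ij}.\tag{10}
$$

Each factor is available in an arbitrarily small interval around $t_j$. ∎

*Proof (of Theorem 1).* (a) Suppose (2) holds, and let $\varphi,\mu$ satisfy (9). Start on $\mathcal S$ at $(w,e)=(\delta\bar w,0)$, where $\bar w$ is real and $\varphi\bar w\ne0$.

By (2), $|w|+|e|=O(\delta)$ along the solution. For small $\delta$ we have $\dot s\ge1/2$, so the steps have bounded duration, and every impact occurs near $x^-$. By (4), $\varphi w$ changes by $O(\delta^2)$ during a swing phase, whatever the input. By (6), an impact multiplies it by $\mu$, up to $O(\delta^2)$. Hence, for each fixed $k$,

$$\varphi w_k=\delta\mu^k\varphi\bar w+O(\delta^2).$$

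Divide by $\delta$, let $\delta\to0$ and use (2). This gives $|\mu|^k\le c_1\lambda^k$ with $c_1$ independent of $k$, so $|\mu|\le\lambda$.

(b) We first choose the linear data, and then build the constraint.

*Linear data.* Pole placement for (8) gives a matrix $K$, and a matrix $F$ with range in $\mathcal R$, such that $J_0+J_1K+F$ has spectral radius less than $\lambda$.

The polynomial $K\mapsto\det(J_0+J_1K)$ is not identically zero. Indeed, by (R2), $J_1K$ can be chosen to map $\ker J_0$ isomorphically onto a complement of $\operatorname{range}J_0$ and to vanish on a complement of $\ker J_0$. After a small perturbation of $K$, we may therefore assume that $J=J_0+J_1K$ is invertible.

Choose an inner product for which $\|J+F\|<\lambda$, and let $\Pi$ be the orthogonal projection with kernel $\mathcal R$. Then

$$\|\Pi J\|=\|\Pi(J+F)\|<\lambda.$$

Lemma 3 gives $L_1\in C_c^\infty((0,T))$ with $\|\Phi_{L_1}J\|<\lambda$.

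*End of the step.* Let $K_1,K_2$ be the upper and lower blocks of $K$, and set

$$\psi^-(s,w)=\big[K_1+(s-T)(K_2-K_1E(T)K_1)\big]w.$$

By (7), the manifold of $\psi^-$ meets $\mathcal S$ in a graph $\Sigma$ of the form $e=Kw+O(|w|^2)$. Parametrize $\Sigma$ by its $w$-coordinate, denoted $\alpha$.

*Start of the step.* From each point of $\Delta(\Sigma)$, follow the continuous dynamics with $v=0$ for a small positive or negative time $t$. The map $(t,\alpha)\mapsto(s,w)$ has a block triangular Jacobian at the origin, with diagonal blocks $1$ and $J$. It is therefore a local diffeomorphism.

Along this family of solutions we can thus write $y=\psi^+(s,w)$. The solution with $\alpha=0$ is the gait, so $\psi^+(s,0)=0$. The output $y-\psi^+$ vanishes along every solution in the family, and hence so does its time derivative. Thus $\Delta(\Sigma)$ lies in the zero dynamics manifold of $\psi^+$.

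*Gluing.* For small $\delta>0$, the three terms of

$$
\psi=\chi\Big(\frac s\delta\Big)\psi^++L_1(s)w+\chi\Big(\frac{s-T}\delta\Big)\psi^-\tag{11}
$$

have disjoint supports in $s$. By Lemma 2(a), $y-\psi$ is a virtual constraint. It is hybrid invariant because $\psi$ equals $\psi^\pm$ near the two ends.

The outer terms contribute gains that are bounded independently of $\delta$, on intervals of length $\delta$. Hence $\Omega'(0)\to\Phi_{L_1}J$ as $\delta\to0$, and Lemma 2(c) proves (b).

For the final equivalence, (a) and (b) give two implications. The third follows from Lemma 2(c), because the Jacobian of a smooth map at an exponentially stable fixed point has spectral radius less than one. ∎

### B. Holonomic Constraints

Assume now that the gait is simple. Choose a frame $(\dot q^*,W_1,Y_1)$ of $\mathbb R^n$, with $Y_1$ spanning $\ker ND$. In (5), take $W=\operatorname{diag}(W_1,I_r)$ and let $Y$ be the lift of $Y_1$ to $\mathcal G$. Then

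$$q=q^*(s)+W_1(s)a+Y_1(s)y,$$

where $a\in\mathbb R^{r-1}$ is the first block of $w_0$. Thus $(s,a,y)$ are coordinates on configuration space, and $a=C(s)w$ for a smooth matrix $C$ of rank $r-1$.

Holonomic constraints have the form $y=\psi(s,a)$, so their gains are restricted to $L=\hat LC$. Choosing them is a problem of time-varying static output feedback, of the kind posed by Brockett [15]. Here the plant also varies with time, and the horizon is one step.

**Theorem 2.** *Let $r\ge2$. Suppose that a simple gait has a hybrid invariant holonomic constraint, stable or not, and let $J=J_0+J_1K$ be its linearized impact. Suppose that on some interval $\mathcal I\subset(0,T)$:*

- ***(H1)** $\sigma^*(t)$ and $N\nabla V(q^*(t))$ are linearly independent.*
- ***(H2)** $\operatorname{rank}E(t)\ge2$ and $C(t)E(t)\ne0$.*
- ***(H3)** On every subinterval, the ranges of $E(t)$ span $\mathcal R$.*

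*Let $\lambda_h$ be the largest modulus of an eigenvalue of $J$ that has a left eigenvector annihilating $\mathcal R$, with $\lambda_h=0$ if there is none.*

*Then, for every $\lambda$ with $\lambda_h<\lambda<1$, there is a hybrid invariant holonomic constraint whose controller (3) achieves the rate $\lambda$ for small $\varepsilon$. Its manifold agrees with the given one near both ends of the step.*

Let $\mathcal A_C(\mathcal I)$ be defined like $\mathcal A(\mathcal I)$, using only gains $\hat LC$. The pulses of Lemma 3 remain available when $c$ lies in the row space of $C(t)$. We will combine such pulses to imitate feedback from all of $w$, beginning with a general position lemma.

**Lemma 4.** *Consider $\dot p=G(t)\nu$ on $\mathbb R^d$, where $G$ is smooth and its ranges span $\mathbb R^d$ on every subinterval of $[t_1,t_2]$. Let $Z(t)$ be a smooth matrix of full row rank, with at least two rows. If $Z(t_i)p_i\ne0$ for $i=1,2$, then some $\nu\in C_c^\infty((t_1,t_2))$ steers $p_1$ to $p_2$ with $Z(t)p(t)\ne0$ throughout.*

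*Proof.* On any subinterval, every displacement is produced by a compactly supported input depending linearly on that displacement.

Choose short closed end intervals on which $Z(t)p_1\neq0$ and $Z(t)p_2\neq0$, respectively. Let $\bar p$ be a trajectory from $p_1$ to $p_2$ that moves only between these intervals. For small $z\in\mathbb R^d$, add a displacement $z$ in the first interval and $-z$ in the last. The required condition persists on both end intervals.

Between them, the trajectory is $\bar p(t)+z$. The pairs $(t,z)$ with $Z(t)(\bar p(t)+z)=0$ form a manifold of dimension at most $d-1$. Its projection to $\mathbb R^d$ has measure zero, so almost every small $z$ works. ∎

**Lemma 5.** *Under (H1)–(H3), $\mathcal A_C(\mathcal I)$ contains every projection with kernel $\mathcal R$.*

*Proof. Step 1: the rows of $C$ span all rows on every subinterval.* Suppose that $C(t)\bar w=0$ on a subinterval. Take a solution of the variational equations with $\delta e=0$ and $\delta w=\bar w$, and write $\delta s=\tau(t)$. Then $\delta q=\tau\dot q^*$, which is the variation generated by reparametrizing time.

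Substitute $q^*(t+\epsilon\tau(t))$ into $N(D\ddot q+H)=0$. Because $H-\nabla V$ is quadratic in $\dot q$, the terms of order $\epsilon$ give

$$
\ddot\tau\,\sigma^*=2\dot\tau\,N\nabla V(q^*).\tag{12}
$$

By (H1), $\dot\tau=0$. The variation is therefore tangent to the gait, and $\bar w=0$.

*Step 2: a full-state pulse, up to a fixed factor.* Let $\mathcal I'\subset\mathcal I$ and $t_1\in\mathcal I'$. Let $b_1=E(t_1)k_1$ satisfy $C(t_1)b_1\ne0$. We claim that there is $U\in\mathsf G$ such that

$$
U(I+b_1c)\in\mathcal A_C(\mathcal I')\quad\text{for every row }c\text{ with }1+cb_1\ge0.\tag{13}
$$

By (H2), we can choose $k_2$ and a nearby time $t_2>t_1$ in $\mathcal I'$ with two properties. First, $E_2(t)=E(t)[k_1\ k_2]$ has rank two on $[t_1,t_2]$. Second, $b_2=E(t_2)k_1$ satisfies $C(t_2)b_2\neq0$. Choose $c_i$ in the row space of $C(t_i)$ with $c_ib_i=1$, and put $\Pi_i=I-b_ic_i$.

Apply Lemma 4 with $G=C^\top$ and $Z=E_2^\top$. It gives a path of rows satisfying

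$$\dot p_0=\nu_0C,\qquad p_0(t_1)=c_1,\qquad p_0(t_2)=c_2,\qquad p_0(t)E(t)\ne0.$$

Fix a row $\theta$ with $\kappa=\theta b_1>0$, and put $\varphi=\theta/\kappa-c_1$, so that $\varphi b_1=0$. An $O(\epsilon)$ change of $\nu_0$ gives an input $\nu_\epsilon$ and a path $p_\epsilon$ from $c_1+\epsilon\varphi$ to $c_2$. For small $\epsilon\ge0$, the gain

$$\hat L_\epsilon=-\frac{(p_\epsilon E)^\top\nu_\epsilon}{|p_\epsilon E|^2}$$

is smooth and compactly supported in $(t_1,t_2)$. It satisfies $\dot p_\epsilon=-p_\epsilon E\hat L_\epsilon C$, so $p_\epsilon w$ is constant along closed-loop solutions. Its transition matrix $\Phi_\epsilon$ therefore obeys

$$c_2\Phi_\epsilon=c_1+\epsilon\varphi.$$

Moreover, $\Phi_\epsilon\to\Phi_0$ as $\epsilon\to0$, and $\Phi_0$ does not depend on $\theta$.

Place a contracting pulse just before $t_1$ and an expanding pulse just after $t_2$. For small $\epsilon>0$, the set $\mathcal A_C(\mathcal I')$ then contains

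$$
\Big(\Pi_2+\frac\kappa\epsilon b_2c_2\Big)\Phi_\epsilon\,(\Pi_1+\epsilon b_1c_1)
=\Pi_2\Phi_\epsilon(\Pi_1+\epsilon b_1c_1)+b_2\theta.
$$

Since $c_2\Phi_0\Pi_1=0$, the limit as $\epsilon\to0$ is $\Phi_0\Pi_1+b_2\theta$. This equals $U(I+b_1(\theta-c_1))$, where

$$U=\Phi_0\Pi_1+b_2c_1.$$

The matrix $U$ maps $\ker c_1$ onto $\ker c_2$ and sends $b_1$ to $b_2$, so it is invertible. Also,

$$U-I=(\Phi_0-I)\Pi_1+(b_2-b_1)c_1$$

has range in $\mathcal R$. Finally, $c=\theta-c_1$ ranges over all rows with $1+cb_1>0$. Taking closures proves (13).

*Step 3: composition.* Let $p=\dim\mathcal R$, and take $\mathcal I_1<\dots<\mathcal I_p$ inside $\mathcal I$. By (H2) and (H3), the vectors to which Step 2 applies in any one $\mathcal I_j$ span $\mathcal R$. We can therefore choose such vectors $b_j$ successively, with associated matrices $U_j$, so that

$$\tilde b_j=(U_{j-1}\cdots U_1)^{-1}b_j,\qquad j=1,\dots,p,$$

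form a basis of $\mathcal R$. Put $\bar U=U_p\cdots U_1$. Multiplying the matrices (13) shows that $\mathcal A_C(\mathcal I)$ contains

$$\bar U(I+\tilde b_pc_p)\cdots(I+\tilde b_1c_1)\quad\text{whenever all }1+c_j\tilde b_j\ge0.$$

Let $\Pi$ be a projection with kernel $\mathcal R$. The matrix $\bar U^{-1}\Pi$ vanishes on $\mathcal R$ and differs from $I$ by a matrix with range in $\mathcal R$. It is therefore also a projection with kernel $\mathcal R$. Factoring it as in (10), in the basis $\tilde b_j$, completes the proof. ∎

*Proof (of Theorem 2).* Pole placement gives $F$, with range in $\mathcal R$, such that $J+F$ has spectral radius less than $\lambda$. As in the proof of Theorem 1, there are a norm and a projection $\Pi$ with kernel $\mathcal R$ for which $\|\Pi J\|<\lambda$. Lemma 5 gives $L_1=\hat LC$ with $\|\Phi_{L_1}J\|<\lambda$.

Write the given constraint as $y=\psi_0(s,a)$, and use (11) with $\psi^\pm=\psi_0$. The middle term is $\hat L(s)a$, so the new constraint is holonomic. It agrees with the given one near both ends and is therefore hybrid invariant. Taking $\delta$ small and applying Lemma 2 finishes the proof. ∎

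**Remark 1.** Two of the hypotheses correspond to actual obstructions. If $CE\equiv0$ on the step, then $\det\Phi_L=1$ for every holonomic constraint. If $N\nabla V$ is parallel to $\sigma^*$ throughout the step, then (12) has a solution with $\dot\tau\neq0$. This gives $\bar w\ne0$ with $C\bar w\equiv0$, which every holonomic $\Phi_L$ fixes. The second case always occurs when $r=1$, in agreement with [4]. We make no claim when $\operatorname{rank}E\le1$ throughout the step.

### C. Reduced-Order Models

We now prescribe the entire nonlinear return map. Let $\rho:\mathcal S\to\mathbb R^d$ be a smooth submersion near $x^-$ that reads the ROM state from the robot. Let $Q$ be the closed-loop step-to-step map of the ROM, with fixed point $\rho^*=\rho(x^-)$.

**Theorem 3.** *Consider a regular gait. Suppose that the ranges of $E$ span $\mathbb R^d$ on every subinterval of some interval $\mathcal I\subset(0,T)$. Let $Q$ be a smooth local diffeomorphism at $\rho^*$. The following are equivalent:*

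*(a) There is a hybrid invariant virtual constraint for which $\rho|_{\mathcal M\cap\mathcal S}$ is a local diffeomorphism and*

$$\rho\circ\Omega=Q\circ\rho\quad\text{near }x^-\text{ in }\mathcal M\cap\mathcal S.$$

*(b) Either $J_1\ne0$, or $\det J_0\cdot\det Q'(\rho^*)>0$.*

*If these hold and $\rho^*$ is exponentially stable for $Q$, then (3) exponentially stabilizes the gait for small $\varepsilon$.*

Thus there is no orientation restriction when the actuated state at touchdown has a first-order effect on $w^+$.

The linear part of the proof is a variant of Brunovský's multiplier assignment theorem [16]. Its time-invariant counterpart is due to Abdelgalil and Georgiou [17].

**Lemma 6.** *Under the spanning hypothesis of Theorem 3, every matrix with positive determinant equals $\Phi_L$ for some $L\in C_c^\infty(\mathcal I)$.*

*Proof.* Take $\mathcal I_1<\mathcal I_2$ inside $\mathcal I$. On $\mathcal I_2$, every matrix near $I$ is attained exactly. To see this, steer $\dot X=E\nu$ from $I$ to that matrix with a small compactly supported input, and put $L=\nu X^{-1}$. It therefore suffices to show that $\mathcal A(\mathcal I_1)$ contains every matrix with positive determinant.

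By Gaussian elimination, there is a fixed finite sequence $f_1,\dots,f_l$ of standard basis vectors such that every such matrix has the form

$$(I+f_lc_l)\cdots(I+f_1c_1),\qquad 1+c_jf_j>0.$$

Identity factors are allowed.

Take $l$ consecutive subintervals of $\mathcal I_1$. In the $j$th, choose a time $t_j$ and a nonzero $b_j\in\operatorname{range}E(t_j)$. We want a transition matrix $U_j$, generated in that subinterval before $t_j$, that sends $U_{j-1}\cdots U_1f_j$ to $b_j$. If $d\ge2$, Lemma 4 with $G=E$ and $Z=I$ gives a nonvanishing trajectory $w$ between these vectors, and the gain $\nu w^\top/|w|^2$ provides $U_j$. If $d=1$, take $U_j=1$ and $b_j=f_j$.

Follow each $U_j$ with a pulse along $b_j$. The resulting products are

$$U_l\cdots U_1(I+f_lc_l)\cdots(I+f_1c_1),$$

with arbitrary admissible rows $c_j$. They exhaust the matrices with positive determinant. ∎

*Proof (of Theorem 3).* If $J_1=0$, then $\Omega'(0)=\Phi_LJ_0$ for every hybrid invariant constraint. Since $\det\Phi_L>0$, (a) implies (b).

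Assume (b). If $J_1\ne0$, start from an invertible $J=J_0+J_1K$ and choose $k$ with $J_1k\ne0$. The identity

$$\det(J+J_1kc)=(1+cJ^{-1}J_1k)\det J$$

shows that both signs of the determinant occur. In either case of (b), there is thus a nonempty open set of $K$ for which $\det J\cdot\det Q'(\rho^*)>0$.

Since $\rho$ is a submersion, the determinant argument in the proof of Theorem 1 shows that $\partial_w\rho+\partial_e\rho\,K$ is invertible for generic $K$. Fix a $K$ with both properties.

Shrink $\mathcal I$ so that its closure lies in $(0,T)$. Construct $\Sigma$ and the outer terms of (11) as before, with supports away from $\overline{\mathcal I}$. The desired return map is

$$\tilde Q=(\rho|_\Sigma)^{-1}\circ Q\circ\rho|_\Sigma.$$

The outer terms have transition matrices with positive determinant. By the choice of sign, Lemma 6 therefore gives a middle term for which $\Omega'(0)=\tilde Q'(0)$.

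It remains to remove the nonlinear error. Take $[s_1,s_2]\subset\mathcal I$ and factor

$$\Omega=\Theta_+\circ\Theta\circ\Theta_-,$$

where $\Theta$ is the zero dynamics flow from $s=s_1$ to $s=s_2$. All three factors are local diffeomorphisms. We must replace $\Theta$ by

$$\tilde\Theta=\Theta_+^{-1}\circ\tilde Q\circ\Theta_-^{-1},$$

which has the same value and derivative at zero.

Use $s$ as the independent variable. The linearized system $w'=Ey$, $y''=v$ is controllable on $[s_1,s_2]$. Indeed, compactly supported $y$ move $w$ arbitrarily without changing the final $e$, and the double integrator moves $e$ arbitrarily.

Let $v_0$ be the state feedback that imposes $\ddot h=0$. Controllability is preserved by feedback. Hence there are $v_1,\dots,v_{d+2m}\in C_c^\infty((s_1,s_2))$ such that, under

$$v=v_0+\sum_j\kappa_jv_j(s),$$

the final value of $(w,e)$ has invertible derivative with respect to $\kappa$ at the gait.

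Start at $(w,e)=(\alpha,\Psi(s_1,\alpha))$. The implicit function theorem gives a smooth $\kappa(\alpha)$ for which the final state is

$$\big(\tilde\Theta(\alpha),\ \Psi(s_2,\tilde\Theta(\alpha))\big).$$

Since $\tilde\Theta-\Theta=O(|\alpha|^2)$, we have $\kappa(\alpha)=O(|\alpha|^2)$. The derivative of $\alpha\mapsto w(s;\alpha)$ at zero is therefore unchanged, and it remains invertible for every $s\in[s_1,s_2]$. As in [9], we define the new constraint from this family of trajectories:

$$\tilde\psi(s,w(s;\alpha))=y(s;\alpha).$$

Near $s_1$ and $s_2$ the input is $v_0$, and the trajectories lie in the old manifold. Thus $\tilde\psi=\psi$ there, and $\tilde\psi$ extends smoothly by $\psi$. The constructed trajectories are the zero dynamics of the new constraint, so its return map is $\tilde Q$. This proves (a). The stability assertion follows from Lemma 2(c). ∎

**Remark 2.** Timed ROMs have $2r$ step-to-step states. To treat them, append to $x$ and $\xi$ a clock that is reset at impact. Lemmas 1 and 2 and Theorems 1 and 3 then hold with the same proofs and $d=2r$. Condition (R1) becomes automatic, and the remaining hypotheses refer to the extended system. Deadbeat ROMs are not invertible, so Theorem 3 does not cover them.

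## IV. Application to 3D Bipedal Walking

### A. Point-Foot Biped

Consider a left-right symmetric robot on level ground, with a torso and two legs. Each leg is a chain of at least three actuated revolute joints ending in a point foot. The stance foot is a passive ball joint, so $r=3$ and $d=5$. The configuration consists of the joint angles and coordinates for the torso orientation, in a chart containing the gait. The legs are *nonsingular* if the Jacobian of each foot relative to the torso has rank three.

Let $p_c(q)$ and $p_s(q)$ be the positions of the center of mass and the swing foot relative to the stance foot. Let $m_0$ be the total mass and $g$ the gravity vector. The subscript $z$ denotes a vertical component.

The angular momentum about the stance foot is $\omega(\dot q)$, for an $\mathbb R^3$-valued one-form $\omega$. It differs from $ND\dot q$ by an invertible matrix depending on $q$, so we may use it as the coordinate $\sigma$. Then

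$$
\sigma=\omega(\dot q),\qquad\dot\sigma=\gamma(q):=m_0\,p_c(q)\times g.\tag{14}
$$

Condition (H1) becomes $\sigma\times\gamma\ne0$. The component $\sigma_z$ is conserved during a step. The swing phase is therefore never controllable, and Theorem 3 does not apply to this robot.

The switching surface is $\mathcal S=\{p_{s,z}=0,\ \dot p_{s,z}<0\}$. We use the standard rigid inelastic impact [2], followed by mirror relabeling:

$$\Delta(q,\dot q)=(\Delta_1(q),\Delta_2(q)\dot q).$$

Two properties of this map are needed.

First, a foot arriving with zero velocity receives no impulse. Hence

$$
\Delta_2(q)k=\Delta_1'(q)k\quad\text{whenever }\mathrm dp_s(k)=0.\tag{15}
$$

Second, the impact conserves angular momentum about the landing foot. Before relabeling, this momentum is

$$\omega^+(\dot q)=\omega(\dot q)-p_s\times m_0\,\mathrm dp_c(\dot q).$$

Relabeling acts on it by a fixed invertible matrix that reverses its vertical component.

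### B. Stabilizing Holonomic Constraints

**Theorem 4.** *Consider a simple gait of this biped that satisfies:*

- ***(B1)** At some time in $(0,T)$, $\sigma\times\gamma\ne0$ and the linear map $k\mapsto(\omega(k),\ \mathrm d\omega(\dot q,k),\ \mathrm d\gamma(k))$ has rank eight.*
- ***(B2)** At the impact configuration, $p_s\ne0$ and the linear map $k\mapsto(\omega(k),\ m_0\,\mathrm dp_c(k),\ \mathrm dp_s(k))$ has rank nine.*

*Then, for every $\lambda\in(0,1)$, there is a hybrid invariant holonomic virtual constraint whose controller (3) achieves the rate $\lambda$ for small $\varepsilon$. On its zero dynamics manifold, the landing position relative to the stance foot is constant.*

Both ranks are the largest possible, since $\gamma$ is horizontal.

*Proof.* We verify the hypotheses of Theorem 2 and show that $\lambda_h=0$.

*Swing phase.* For a variation of the gait, put $\alpha=\omega(\delta q)$ and $\beta=\delta\sigma$. Linearizing (14) gives

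$$
\dot\alpha=\beta+\mathrm d\omega(\dot q^*,\delta q),\qquad\dot\beta=\mathrm d\gamma(\delta q).\tag{16}
$$

The map $\delta\xi\mapsto(\alpha,\beta)$ is onto, and its kernel is $\ker\omega\times\{0\}=\mathcal G$. Hence

$$(\alpha,\beta)=\zeta(t)\,\delta s+P(t)\,\delta w,$$

where $\zeta=(\sigma^*,\gamma(q^*))$ and the matrix $[\zeta\ P]$ is invertible. Moreover, $C\,\delta w=0$ exactly when $\alpha$ is parallel to $\sigma^*$.

Since $\gamma_z=0$, we have $\beta_z=\varphi(t)\,\delta w$ for a nonzero row $\varphi(t)$. The quantity $\beta_z$ is constant along every variation. Variations with $\delta y=0$ show that $\varphi$ is constant, and general variations then show that $\varphi E\equiv0$. Thus $\mathcal R\subset\ker\varphi$.

Now take a variation that, at time $t$, has $\delta s=0$, $\delta w=0$ and $\delta q=k\in\ker\omega$. At that time, (16) reads

$$\zeta\,\delta\dot s+PE\,\delta y=\big(\mathrm d\omega(\dot q^*,k),\ \mathrm d\gamma(k)\big).$$

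Condition (B1) holds on an interval by continuity. On that interval, the right side ranges over the whole hyperplane $\{\beta_z=0\}$. Therefore

$$\operatorname{range}E(t)=\ker\varphi=\mathcal R,$$

which has dimension four. The hyperplane contains vectors with $\alpha$ not parallel to $\sigma^*$, so $CE\ne0$. This proves (H1)–(H3).

*Hybrid invariance.* Write $x^-=(q^-,\dot q^-)$ and let

$$\mathcal D=\{q:p_s(q)=p_s(q^-)\}.$$

By (B2), $\mathcal D$ is a manifold near $q^-$. As $k$ ranges over $T_{q^-}\mathcal D$, the pair $(\omega(k),\omega^+(k))$ ranges over all pairs whose difference is perpendicular to the horizontal vector $p_s(q^-)$. On this tangent space, therefore, $\omega$ and $\omega^+$ are each onto, and $\omega_z,\omega_z^+$ are independent.

Because the gait is simple, $\omega(\dot q^-)$ and $\omega^+(\dot q^-)$ are nonzero. For generic $k_1,k_2\in T_{q^-}\mathcal D$, the space $\mathcal V=\operatorname{span}(k_1,k_2,\dot q^-)$ thus has three properties:

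- $\omega|_{\mathcal V}$ is an isomorphism onto $\mathbb R^3$.
- $\omega^+|_{\mathcal V}$ is an isomorphism onto $\mathbb R^3$.
- $\omega_z|_{\mathcal V}$ and $\omega_z^+|_{\mathcal V}$ are independent.

Indeed, each property fails only on a proper algebraic set of pairs $(k_1,k_2)$.

Choose a surface $\bar q(\theta)$ in $\mathcal D$, with $\theta\in\mathbb R^2$, $\bar q(0)=q^-$ and tangent vectors $k_1,k_2$ there. For $t$ near $T$ and near $0$, respectively, define

$$
\begin{aligned}
F^-(t,\theta)&=q^*(t)+\bar q(\theta)-q^-,\\
F^+(t,\theta)&=q^*(t)+\Delta_1(\bar q(\theta))-q^*(0)+t\big[\Delta_2(\bar q(\theta))\dot q^--\dot q^*(0)\big].
\end{aligned}
$$

These maps parametrize three-dimensional manifolds containing the two ends of the path. Their tangent spaces at the endpoints are $\mathcal V$ and, by (15), $\Delta_2\mathcal V$. Both spaces are complementary to $\ker\omega$. The manifolds are therefore graphs $y=\psi^\pm(s,a)$, and (11) with $L_1=0$ joins them into one holonomic constraint.

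The swing foot lands transversally, so the image of $F^-$ meets $\{p_{s,z}=0\}$ locally exactly at $t=T$. This intersection lies in $\mathcal D$, which fixes the landing position. By (15), for every small $\theta$,

$$
\Delta_1(F^-)=F^+,\qquad\Delta_2\,\partial_\theta F^-=\partial_\theta F^+,\qquad\Delta_2\,\partial_tF^-=\partial_tF^+,
$$

where the left sides are evaluated at $(T,\theta)$ and the right sides at $(0,\theta)$. The zero dynamics manifold of a holonomic constraint is the tangent bundle of its zero set. These identities therefore prove hybrid invariance.

*The remaining multiplier.* Within $\mathcal M\cap\mathcal S$, hold $q=q^-$ and vary the velocity by $k\in\mathcal V$. The resulting $\delta w$ satisfies

$$\varphi\,\delta w=\omega_z(k),\qquad\varphi J\,\delta w=-\omega_z^+(k).$$

These two functionals of $k$ are independent, so $\varphi$ is not a left eigenvector of $J$. Every row annihilating $\mathcal R$ is a multiple of $\varphi$. Hence $\lambda_h=0$, and Theorem 2 applies. It leaves the manifold unchanged near impact, so the landing position remains constant. ∎

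### C. Analysis of the Rank Conditions

Fix the link geometry. The masses, first moments and inertia tensors of a symmetric robot range over an open subset of a vector space. Both $\omega$ and $m_0p_c$ are linear in these parameters.

**Proposition 1.** *For almost every choice of symmetric inertial parameters, the condition in (B1) holds on an open subset of full measure of the states with nonsingular legs. Likewise, (B2) holds on a relatively open subset of full measure of the configurations with nonsingular legs and $p_{s,z}=0$.*

*Proof.* Both conditions are open. At a fixed $q$, their failure is an algebraic condition on $\dot q$ and the parameters. By Fubini's theorem, it suffices to satisfy each part once, at almost every relevant $q$. The parameters used for this purpose need not be physical.

Give the torso unit mass and identity inertia, with its center of mass $p_b$ on its symmetry plane. Place a unit point mass at each foot, and give the legs no other mass. Let $\vartheta$ be the angular velocity one-form of the torso. Then

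$$\omega=\vartheta+p_b\times\mathrm dp_b+p_s\times\mathrm dp_s,\qquad m_0p_c=p_b+p_s.$$

With nonsingular legs, $(\vartheta,\mathrm dp_b,\mathrm dp_s)$ has rank nine. This gives (B2) wherever $p_s\ne0$, which is almost everywhere on $\{p_{s,z}=0\}$. It also gives $\gamma\ne0$ at almost every $q$, and then $\sigma\times\gamma\ne0$ for a suitable $\dot q$.

For the rank in (B1), choose $\dot q$ with $\vartheta(\dot q)=0$ and $\det(\dot p_b,\dot p_s,g)\ne0$. On $\ker\omega$, the variations $\delta p_b$ and $\delta p_s$ are arbitrary, and

$$\mathrm d\omega(\dot q,k)=2\dot p_b\times\delta p_b+2\dot p_s\times\delta p_s,\qquad\mathrm d\gamma(k)=(\delta p_b+\delta p_s)\times g.$$

Suppose that a pair of vectors $(a_1,a_2)$, with $a_2$ horizontal, annihilates all these values. Then

$$2a_1\times\dot p_b=2a_1\times\dot p_s=a_2\times g.$$

The first equality gives $a_1=\kappa(\dot p_b-\dot p_s)$ for some scalar $\kappa$. Taking the inner product with $g$ gives $\kappa\det(\dot p_b,\dot p_s,g)=0$. Thus $a_1=0$, and then $a_2=0$.

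The last two components of the map in (B1) therefore have rank five on $\ker\omega$. Since $\omega$ has rank three, the whole map has rank eight. ∎

## V. Conclusion

For regular gaits, restricting the controller to hybrid zero dynamics costs neither local exponential stabilizability nor, in the infimum, convergence rate. When the swing phase satisfies the controllability hypothesis of Theorem 3, every invertible ROM of matching dimension and admissible orientation can be embedded with no discrepancy. For simple gaits of 3D point-foot bipeds, two pointwise tests guarantee that fixed holonomic constraints provide both hybrid invariance and any prescribed rate. The constructions use sharply varying constraints, and the best region of attraction attainable under torque limits remains open.

## References

[1] S. A. Esteban, M. H. Cohen, A. B. Ghansah, and A. D. Ames, "A layered control perspective on legged locomotion: Embedding reduced order models via hybrid zero dynamics," arXiv:2509.00294, 2025.

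[2] E. R. Westervelt, J. W. Grizzle, and D. E. Koditschek, "Hybrid zero dynamics of planar biped walkers," *IEEE Trans. Automatic Control*, vol. 48, 2003.

[3] B. Morris and J. W. Grizzle, "Hybrid invariant manifolds in systems with impulse effects with application to periodic locomotion in bipedal robots," *IEEE Trans. Automatic Control*, vol. 54, 2009.

[4] J. W. Grizzle and C. Chevallereau, "Virtual constraints and hybrid zero dynamics for realizing underactuated bipedal locomotion," arXiv:1706.01127, 2017.

[5] C. Chevallereau, J. W. Grizzle, and C.-L. Shih, "Asymptotically stable walking of a five-link underactuated 3-D bipedal robot," *IEEE Trans. Robotics*, vol. 25, 2009.

[6] K. Akbari Hamed, B. G. Buss, and J. W. Grizzle, "Exponentially stabilizing continuous-time controllers for periodic orbits of hybrid systems: Application to bipedal locomotion with ground height variations," *Int. J. Robotics Research*, vol. 35, 2016.

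[7] A. Mohammadi, M. Maggiore, and L. Consolini, "Dynamic virtual holonomic constraints for stabilization of closed orbits in underactuated mechanical systems," arXiv:1702.03948, 2017.

[8] B. Griffin and J. W. Grizzle, "Nonholonomic virtual constraints and gait optimization for robust walking control," *Int. J. Robotics Research*, vol. 36, 2017.

[9] X. Da and J. W. Grizzle, "Combining trajectory optimization, supervised machine learning, and model structure for mitigating the curse of dimensionality in the control of bipedal robots," arXiv:1711.02223, 2017.

[10] W. Compton, I. D. Jimenez Rodriguez, N. Csomay-Shanklin, Y. Yue, and A. D. Ames, "Constructive nonlinear control of underactuated systems via zero dynamics policies," arXiv:2408.14749, 2024.

[11] I. Poulakakis and J. W. Grizzle, "The spring loaded inverted pendulum as the hybrid zero dynamics of an asymmetric hopper," *IEEE Trans. Automatic Control*, vol. 54, 2009.

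[12] Y. Gong and J. W. Grizzle, "Zero dynamics, pendulum models, and angular momentum in feedback control of bipedal locomotion," arXiv:2105.08170, 2021.

[13] A. Banaszuk and J. Hauser, "Feedback linearization of transverse dynamics for periodic orbits," *Systems & Control Letters*, vol. 26, 1995.

[14] B. S. Goh, "Necessary conditions for singular extremals involving multiple control variables," *SIAM J. Control*, vol. 4, 1966.

[15] R. W. Brockett, "A stabilization problem," in *Open Problems in Mathematical Systems and Control Theory*, Springer, 1999.

[16] P. Brunovský, "Controllability and linear closed-loop controls in linear periodic systems," *J. Differential Equations*, vol. 6, 1969.

[17] M. Abdelgalil and T. T. Georgiou, "Collective steering in finite time: Controllability on GL⁺(n,ℝ)," arXiv:2411.18766, 2024.
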